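\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title{{\bf The optimal modulus of continuity\\ in the variance inequality for interval maps\\ with an indifferent fixed point}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider maps of the unit interval with two increasing full branches, the left one being $x+2^\alpha x^{1+\alpha}$ with $0<\alpha<1/2$, and the right one being $C^2$ and expanding. For every concave modulus of continuity $\om$ and every $n$, we determine, up to a constant factor, the largest variance along an orbit of an observable of $n$ variables having modulus $\om$ in each of them. It follows that the variance inequality known for componentwise Lipschitz observables extends to the modulus $\om$ if and only if
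$$
\int_0^1\frac{\om(t)}{t\sqrt{\log(e/t)}}\,dt<\infty .
$$
The upper bound rests on a multiscale martingale decomposition and on an explicit coupling of the backward process. The lower bound is attained by Birkhoff sums. As an application, we find how the number of mismatches depends on the precision, in the worst case, when orbits are shadowed from a set of measure at least one half.

\bigskip

\noindent{\bf key-words}: variance, modulus of continuity, intermittency, martingale decomposition, coupling, kernel density estimation, mismatch.
\end{abstract}

\tableofcontents

\section{Introduction}

A concentration inequality bounds the fluctuations of $K(X_0,\ldots,X_{n-1})$ in terms of the influence of each variable on $K$. For independent variables, this influence can be measured by the oscillation, and no continuity is needed. When $X_j=T^j(x)$ for a map $T$, the first variable determines all the others, and some regularity of $K$ has to be assumed. The usual assumption is that $K$ is Lipschitz, or H\"older, in each variable. It is natural to ask how much of it is really needed.

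Inequalities of this kind were obtained by Collet, Mart\'inez and Schmitt \cite{cms} for uniformly expanding maps of the interval, and by Chazottes, Collet and Schmitt \cite{ccs} for Young towers with exponential tails. For maps equal to $x+2^\alpha x^{1+\alpha}$ on $[0,1/2[$, Chazottes, Collet, Redig and Verbitskiy \cite{ccrv} proved the variance, or Devroye, inequality
\begin{equation}\label{dev}
\var K(x,Tx,\ldots,T^{n-1}x)\leq D\sum_j\lip_j(K)^2
\end{equation}
when $\alpha<4-\sqrt{15}$. The dependence on $\alpha$ has since been settled. Chazottes and Gou\"ezel \cite{cg} proved \eqref{dev} for all $\alpha<1/2$, together with a deviation inequality with the optimal exponent $2/\alpha-2$. For $\alpha\geq1/2$, where \eqref{dev} fails, Gou\"ezel and Melbourne \cite{gm} found the optimal substitutes.

The dependence on the regularity of $K$ is less well understood. The standard proofs reveal the orbit one step at a time. A change at one step moves the point $k$ steps earlier by an amount which is typically exponentially small in $k$. For an observable with modulus of continuity $\om$, adding up these effects gives $\sum_k\om(e^{-k})$, so this estimate requires the Dini condition $\int_0^1\om(t)\,dt/t<\infty$. See \cite{cmu} for summable polynomial moduli on the full shift. For Birkhoff sums one can do better, by the projective criterion of Maxwell and Woodroofe \cite{mw} and the dyadic arguments of Peligrad, Utev and Wu \cite{pu,puw}. In this way Dedecker, Merlev\`ede, Peligrad and Utev \cite{dmpu} were led, for additive functionals of contracting Markov chains and of uniformly expanding maps, to the sufficient condition
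\begin{equation}\label{cond}
\int_0^1\frac{\om(t)}{t\sqrt{\log(e/t)}}\,dt<\infty .
\end{equation}
These arguments rely on the additive form of the observable.

In this paper we show that \eqref{cond} is necessary and sufficient for the variance inequality to hold for {\em all} observables of $n$ variables with a given concave modulus $\om$. We treat the maps of \cite{ccrv} whose right branch is increasing and onto, in the whole range $0<\alpha<1/2$. More precisely, we find the order of the largest possible variance for each $\om$ and each $n$ (Theorems \ref{upper} and \ref{lower}). We also prove a deviation inequality which, for these maps, contains that of \cite{cg}. In it, the regularity of $K$ enters only a Gaussian term, while the polynomial term involves only the oscillations of $K$.

The gain is already large for Lipschitz observables. If each variable changes $K$ by at most $\min(1,t/\eps)$ when it moves by $t$, then \eqref{dev} gives a variance of order at most $n/\eps^2$. We obtain $n\log(e/\eps)$, and this is sharp as long as $\log(e/\eps)\leq n$.

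A single precision $\eps$ suggests grouping the variables into blocks of length $\log(1/\eps)$, a classical device (see, {\em e.g.}, \cite{paulin}). A general modulus involves all precisions at once, and a nonlinear observable comes with no splitting into pieces that would each involve only one of them. Our main tool, Lemma \ref{multi}, replaces such a splitting. It writes a function of independent variables which is Lipschitz for a sum of distances as a sum of martingales, one for each distance, each with its own block length. To apply it we drive the backward process by independent uniform variables. This gives an explicit coupling of that process, of the kind constructed in \cite{bgr} for uniformly expanding maps and asked for in \cite{ccrv}. A different representation of intermittent maps by independent innovations was used in \cite{cdkm} to study Birkhoff sums.

Section \ref{defs} collects the facts we need about the maps. The results are stated in Section \ref{main} and applied in Section \ref{appli}. The upper bound is proved in Section \ref{proofup}, and the lower bounds in Section \ref{prooflow}.

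\section{The map and its backward process}\label{defs}

\subsection{The map and its invariant density}

Throughout the paper, $0<\alpha<1/2$ and
$$
\beta:=\frac1\alpha-1>1 .
$$
The map $T:[0,1]\to[0,1]$ equals $x+2^\alpha x^{1+\alpha}$ on $[0,1/2[$, and its restriction to $[1/2,1]$ is a $C^2$ diffeomorphism onto $[0,1]$ with $T'>1$. The letters $c,C$ denote positive constants which depend only on $T$, unless otherwise indicated, and may change from line to line. We write $S_nv=\sum_{j=0}^{n-1}v\circ T^j$.

Let $g_0:[0,1]\to[0,1/2]$ and $g_1:[0,1]\to[1/2,1]$ be the inverse branches. They satisfy $0<g_0'\leq1$ and $0<g_1'\leq\lambda$ for some $\lambda<1$. The following facts are standard \cite{lsv,young,hu}. The distortion is bounded, in the sense that
\begin{equation}\label{dist}
\big|\log(g_0^k)'(y)-\log(g_0^k)'(y')\big|\leq C|y-y'|\qquad(y,y'\in[1/2,1],\ k\geq0).
\end{equation}
There is a unique absolutely continuous invariant probability measure $\mu$, and its density $h$ is positive and Lipschitz on $[1/2,1]$. Variances and $L^r$ norms of functions on $[0,1]$ always refer to $\mu$.

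\subsection{Large deviations}

The correlations of a Lipschitz function $w$ with functions bounded by $1$ are uniformly $O(\ell^{-\beta})$ at time $\ell$ \cite{young,hu}. By a theorem of Melbourne \cite{melbourne}, it follows that for every $\eta>0$,
\begin{equation}\label{ld}
\mu\Big(\Big|\frac{S_\ell w}{\ell}-\int w\,d\mu\Big|>\eta\Big)\leq C(w,\eta)\,\ell^{-\beta}\qquad(\ell\geq1).
\end{equation}

\subsection{The backward process}\label{back}

Given $T(X)=x$, a point $X$ with law $\mu$ equals $g_1(x)$ with probability
$$
p(x):=\frac{h(g_1(x))\,g_1'(x)}{h(x)},
$$
and equals $g_0(x)$ otherwise. For $u\in[0,1]$ we set
$$
\Phi_u(x)=\begin{cases}g_1(x)&\text{if }u<p(x),\\ g_0(x)&\text{otherwise.}\end{cases}
$$
If $Y$ has law $\mu$ and $U$ is an independent uniform variable on $[0,1]$, then $\Phi_U(Y)$ has law $\mu$, and $T(\Phi_U(Y))=Y$ almost surely. The next lemma is proved in the appendix.

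\begin{lemma}\label{kernel}
For a suitable version of $h$, one has $\inf_{[\eta,1]}p>0$ for every $\eta>0$, and
$$
\big|\log p(g_0^k(y))-\log p(g_0^k(y'))\big|\leq C|y-y'|\qquad(y,y'\in[1/2,1],\ k\geq0).
$$
\end{lemma}

\section{The variance inequality and its optimality}\label{main}

For a continuous function $K:[0,1]^n\to\R$ of the variables $z_0,\ldots,z_{n-1}$, we write
$$
K_T(x)=K(x,Tx,\ldots,T^{n-1}x).
$$
The modulus of continuity of $K$ in the $j$-th variable is
$$
\om_j(t)=\sup\big\{|K(z)-K(z')|:\ |z_j-z'_j|\leq t,\ z_i=z'_i\text{ for }i\neq j\big\}\qquad(t\geq0).
$$
It is non-decreasing, subadditive, and constant for $t\geq1$. We put
$$
\Omega_K(t)=\Big(\sum_{j=0}^{n-1}\om_j(t)^2\Big)^{1/2},
$$
so that $\Omega_K(1)^2$ is the sum of the squared oscillations of $K$. Finally, for any function $\om\geq0$ on $[0,1]$, let
$$
\Theta_n(\om)=\sum_{k=0}^{n-1}\frac{\om(e^{-k})}{\sqrt{k+1}} .
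$$

\begin{theorem}\label{upper}
Let $T$ be as in Section \ref{defs}, with $0<\alpha<1/2$. For every $n\geq1$ and every non-constant continuous $K:[0,1]^n\to\R$,
\begin{equation}\label{varineq}
\var K_T\leq C\,\Theta_n(\Omega_K)^2 .
\end{equation}
Moreover, for all $t>0$,
\begin{equation}\label{tail}
\mu\Big(\Big|K_T-\int K_T\,d\mu\Big|>t\Big)\leq
2\exp\Big(-\frac{c\,t^2}{\Theta_n(\Omega_K)^2}\Big)+C\Big(\frac{\Omega_K(1)}{t}\Big)^{2\beta}.
\end{equation}
\end{theorem}

If $K$ is componentwise Lipschitz, then $\Omega_K(t)^2\leq t^2\sum_j\lip_j(K)^2$. We thus recover \eqref{dev} and the deviation inequality of \cite{cg} with exponent $2\beta=2/\alpha-2$.

By a {\em concave modulus} we mean a continuous, non-decreasing, concave function $\om\not\equiv0$ on $[0,1]$ with $\om(0)=0$. A function $v$ has modulus $\om$ if $|v(x)-v(y)|\leq\om(|x-y|)$ for all $x,y$. Inequality \eqref{varineq} is sharp for every concave modulus and every $n$.

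\begin{theorem}\label{lower}
Let $T$ be as in Theorem \ref{upper}. For every concave modulus $\om$ and every $n\geq1$, there is a function $v:[0,1]\to\R$ with modulus $\om$ such that $\var S_nv\geq c\,n\,\Theta_n(\om)^2$. Consequently,
$$
c\,n\,\Theta_n(\om)^2\ \leq\ \sup\big\{\var K_T:\ \om_j\leq\om\text{ on $[0,1]$ for all }j\big\}\ \leq\ C\,n\,\Theta_n(\om)^2,
$$
with constants independent of $\om$ and $n$.
\end{theorem}

\begin{corollary}\label{iff}
For $T$ as above and a concave modulus $\om$, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{cond} holds.
\item[(ii)] There is $D<\infty$ such that $\var K_T\leq D\sum_jL_j^2$ for all $n$ and all $K$ with $\om_j\leq L_j\,\om$ on $[0,1]$ for every $j$.
\item[(iii)] Every $v$ with modulus $\om$ satisfies $\sup_n n^{-1}\var S_nv<\infty$.
\end{enumerate}
The best constant $D$ is comparable to the square of the integral in \eqref{cond}.
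\end{corollary}

\begin{proof}
Since $\om(t)\leq\om(et)\leq e\,\om(t)$ for $t\leq1/e$, the integral in \eqref{cond} is comparable to $\sup_n\Theta_n(\om)$. Theorems \ref{upper} and \ref{lower} therefore give the equivalence of (i) and (ii), and the size of $D$. Clearly (ii) implies (iii). Assume (iii), and apply the Banach--Steinhaus theorem to the continuous seminorms $v\mapsto(n^{-1}\var S_nv)^{1/2}$ on the Banach space of functions having some multiple of $\om$ as a modulus. These seminorms are then uniformly bounded, and (i) follows from Theorem \ref{lower}.
\end{proof}

\begin{remark}
Take $\om(t)=(s+1+\log(1/t))^{-s}$ with $s>0$. The largest variance is of order $n$ if $s>1/2$, of order $n(\log n)^2$ if $s=1/2$, and of order $n^{2-2s}$ if $s<1/2$. The Dini condition corresponds to $s>1$.
\end{remark}

\begin{remark}\label{order}
The order of the two summations in \eqref{varineq} matters: $\Theta_n(\Omega_K)^2$ cannot be replaced by the smaller quantity $\sum_j\Theta_n(\om_j)^2$. An example is given at the end of Subsection \ref{endlow}.
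\end{remark}

\section{Two applications}\label{appli}

Both applications use the moduli $m_\eps(t)=\min(1,t/\eps)$, $0<\eps\leq1$. Splitting the sum at $k=\log(1/\eps)$ gives
\begin{equation}\label{elem}
\Theta_n(m_\eps)\leq C\sqrt{\min(n,\log(e/\eps))}.
\end{equation}

\subsection{Kernel density estimators}

Let $\psi\geq0$ be Lipschitz, compactly supported and of integral $1$. For a bandwidth $0<a\leq1$, the $L^1$ error of the kernel estimator of $h$ is
$$
\mathcal E_{n,a}(x)=\int_\R\Big|\frac1{na}\sum_{j=0}^{n-1}\psi\Big(\frac{s-T^jx}{a}\Big)-h(s)\Big|\,ds .
$$
Inequality \eqref{dev} bounds its variance by $C/(na^2)$. For independent samples, Devroye \cite{devroye} obtained $C/n$ whatever the bandwidth. We come within a logarithm of the latter bound; we do not claim that the logarithm is needed here.

\begin{theorem}
For all $n\geq1$ and $0<a\leq1$, one has $\var\mathcal E_{n,a}\leq C(\psi)\,n^{-1}\log(e/a)$.
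\end{theorem}

\begin{proof}
We have $\int|\psi(s+u)-\psi(s)|\,ds\leq C(\psi)\min(1,|u|)$. Hence $\mathcal E_{n,a}=K_T$ with $\om_j\leq C(\psi)\,m_a/n$. Apply \eqref{varineq} and \eqref{elem}.
\end{proof}

\subsection{Mismatch at a given precision}

For a Borel set $A$, consider, as in \cite{ccrv}, the smallest proportion of mismatches between the orbit of $x$ and an orbit issued from $A$:
$$
\mathcal Z_{A,\eps}(x)=\frac1n\inf_{y\in A}\textup{Card}\{0\leq j<n:\ |T^jx-T^jy|>\eps\}.
$$
The bounds deduced from Lipschitz inequalities in \cite{ccrv,cg} lose a power of $1/\eps$. The correct factor is $\sqrt{\log(1/\eps)}$.

\begin{theorem}\label{mismatch}
Let $T$ be as in Theorem \ref{upper}.

(a) Let $\mu(A)>0$, $n\geq1$, $0<\eps\leq1$, and
$$
\zeta=\frac{C}{\sqrt n}\Big(\sqrt{\log(e/\eps)\,\log(e/\mu(A))}+\mu(A)^{-\frac1{2\beta}}\Big).
$$
Then, for all $t>0$,
$$
\mu(\mathcal Z_{A,\eps}>\zeta+t)\leq2\exp\Big(-\frac{c\,nt^2}{\log(e/\eps)}\Big)+\frac{C}{(nt^2)^{\beta}} .
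$$

(b) There are $n_0$ and $\eps_0>0$ such that, for all $n\geq n_0$ and $0<\eps\leq\eps_0$, some set $A$ with $\mu(A)\geq1/2$ satisfies
$$
\mu\Big(\mathcal Z_{A,\eps}\geq c\,\min\Big(1,\sqrt{\frac{\log(1/\eps)}{n}}\,\Big)\Big)\geq c .
$$
\end{theorem}

In particular, at precision $\eps_n\to0$, the proportion of mismatches tends to $0$ in probability, uniformly over sets of measure at least $1/2$, if and only if $\log(1/\eps_n)=o(n)$.

\begin{proof}[Proof of (a)]
Let $K(z)=n^{-1}\inf_{y\in A}\sum_jm_\eps(|z_j-T^jy|)$. Then $\mathcal Z_{A,\eps}\leq K_T$ and $\Omega_K\leq m_\eps/\sqrt n$. By \eqref{tail} and \eqref{elem}, it suffices to show that $I:=\int K_T\,d\mu\leq\zeta$. We may assume $I>0$. As $K_T$ vanishes on $A$, the left side of \eqref{tail} with $t=I/2$ is at least $\mu(A)$. One of the two terms on the right is then at least $\mu(A)/2$, which gives $I\leq\zeta$.
\end{proof}

Part (b) is proved in Subsection \ref{proofmis}.

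\section{Proof of Theorem \ref{upper}}\label{proofup}

\subsection{Telescoping on all scales}

This subsection involves no dynamics. Let $\xi=(\xi_0,\ldots,\xi_{n-1})$ have independent coordinates, each with values in a finite set, and let $E$ be the product of these sets. Let $M$ be the smallest integer with $2^M\geq n$. For $0\leq m\leq M$, let $\D_m$ be the partition of $\{0,\ldots,n-1\}$ induced by the intervals $[k2^m,(k+1)2^m[$.

For an interval $J$, we denote by $\F_J^-$ the sigma-field generated by the $\xi_i$ with $i<\min J$, and by $\F_J^+$ the one generated by the $\xi_i$ with $i\leq\max J$. The vector $\xi^J$ is obtained from $\xi$ by replacing the coordinates in $J$ by independent copies.

\begin{lemma}\label{multi}
Let $d_0,\ldots,d_M$ be pseudo-distances on $E$, and let $F:E\to\R$ satisfy $|F(x)-F(y)|\leq\sum_{m=0}^Md_m(x,y)$. For $J\in\D_m$, set
$$
V_{m,J}=\E\big(d_m(\xi,\xi^J)\,\big|\,\F_J^+\big).
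$$
Then there are $\F_J^+$-measurable random variables $R_{m,J}$ with $|R_{m,J}|\leq V_{m,J}$ such that
$$
F(\xi)-\E F(\xi)=\sum_{m=0}^M\ \sum_{J\in\D_m}\Big(R_{m,J}-\E(R_{m,J}\,|\,\F_J^-)\Big).
$$
\end{lemma}

For each $m$ the inner sum is a martingale, and its increments are controlled by $d_m$ alone.

\begin{proof}
Given an interval $J$, write a point of $E$ as $(a,u,b)$, where $a$, $u$, $b$ are the coordinates before $J$, in $J$ and after $J$. Let $\xi_{>J}$ be the part of $\xi$ after $J$, and set
$$
\delta_k^{J,a}(u,u')=\E\,d_k\big((a,u,\xi_{>J}),(a,u',\xi_{>J})\big).
$$
For fixed $a$ this is a pseudo-distance. We say that a function $H(a,u)$ is $(m,J)$-{\em admissible} if, for all $a,u,u'$,
$$
|H(a,u)-H(a,u')|\leq\sum_{k\leq m}\delta_k^{J,a}(u,u').
$$
We identify such a function with an $\F_J^+$-measurable random variable. We prove by induction on $m$ that, if $J\in\D_m$ and $H$ is $(m,J)$-admissible, then
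\begin{equation}\label{induc}
H-\E(H|\F_J^-)=\sum_{k\leq m}\ \sum_{I\in\D_k,\ I\subset J}\Big(R_{k,I}-\E(R_{k,I}|\F_I^-)\Big)
\end{equation}
for some $R_{k,I}$ as in the statement. The lemma is the case $m=M$, $H=F$.

We have $V_{m,J}=V(a,u):=\E\,\delta_m^{J,a}(u,\xi_J)$, where $\xi_J=(\xi_i)_{i\in J}$. Averaging the triangle inequality over the intermediate point gives
\begin{equation}\label{tri}
\delta_m^{J,a}(u,u')\leq V(a,u)+V(a,u').
\end{equation}
We remove the scale $m$ by an infimal convolution, as in McShane's extension formula:
$$
\tilde H(a,u)=\min_{u'}\Big(H(a,u')+V(a,u')+\sum_{k<m}\delta_k^{J,a}(u,u')\Big).
$$
The choice $u'=u$ shows that $\tilde H\leq H+V$. Admissibility and \eqref{tri} show that $\tilde H\geq H-V$. Thus $R_{m,J}:=H-\tilde H$ satisfies $|R_{m,J}|\leq V_{m,J}$. By the triangle inequality,
\begin{equation}\label{lowerlip}
|\tilde H(a,u)-\tilde H(a,u')|\leq\sum_{k<m}\delta_k^{J,a}(u,u').
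\end{equation}

If $m=0$, then $\tilde H$ does not depend on $u$, and \eqref{induc} follows. If $m\geq1$, put $H_I=\E(\tilde H|\F_I^+)$ for the one or two intervals $I\in\D_{m-1}$ contained in $J$. Then
$$
\tilde H-\E(\tilde H|\F_J^-)=\sum_I\Big(H_I-\E(H_I|\F_I^-)\Big).
$$
Apply \eqref{lowerlip} to $u,u'$ which agree outside $I$, and integrate over the coordinates of $J$ which come after $I$. By independence, the result says exactly that $H_I$ is $(m-1,I)$-admissible. The induction hypothesis for each $H_I$ now yields \eqref{induc}.
\end{proof}

\subsection{Coupling the backward process}\label{coupling}

\begin{lemma}\label{couple}
There is $\kappa>0$ with the following property. Let $Z_0$ and $Z_0'$ both have law $\mu$, and let $U_1,U_2,\ldots$ be independent uniform variables, independent of $(Z_0,Z_0')$. Set $Z_t=\Phi_{U_t}(Z_{t-1})$ and $Z'_t=\Phi_{U_t}(Z'_{t-1})$. Then, for all $\ell\geq1$,
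$$
\Prob\big(|Z_\ell-Z'_\ell|>e^{-\kappa\ell}\big)\leq C\ell^{-\beta}.
$$
\end{lemma}

\begin{proof}
Call a time $t\geq1$ a {\em meeting} if both chains apply $g_1$ at time $t$, and a {\em split} if exactly one of them does. The distance between the chains is multiplied by at most $\lambda$ at a meeting, and it can increase only at a split. Given the past, $t$ is a meeting with probability $\min(p(Z_{t-1}),p(Z'_{t-1}))$, and is a meeting or a split with probability $\max(p(Z_{t-1}),p(Z'_{t-1}))$.

We first show that meetings are frequent. Choose $\eta>0$ and a Lipschitz function $w\geq\mathbf 1_{[0,\eta]}$ with $\int w\,d\mu\leq1/4$. Read backwards, each chain is an orbit of $T$ whose initial point has law $\mu$. By \eqref{ld}, outside an event of probability $C\ell^{-\beta}$, each chain lies in $[0,\eta]$ for at most $\ell/3$ of the times $0,\ldots,\ell-1$. The conditional probabilities of a meeting at times $1,\ldots,\ell$ then add up to at least $p_0\ell/3$, where $p_0=\inf_{[\eta,1]}p>0$. By Azuma's inequality,
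\begin{equation}\label{many}
\Prob\big(\text{there are fewer than }p_0\ell/4\text{ meetings in }[1,\ell]\big)\leq C\ell^{-\beta}.
\end{equation}
In particular there are almost surely infinitely many meetings.

We next show that the splits stop early, by an argument in the spirit of \cite{bfg}. Group the meetings into {\em runs}, that is, maximal sequences of meetings not separated by a split. At the $k$-th meeting of a run, the two chains are in $[1/2,1]$, at distance at most $\lambda^k$. Until the next meeting or split they both apply $g_0$. By Lemma \ref{kernel}, during this period the ratio of the smaller value of $p$ to the larger one is at least $\exp(-C\lambda^k)$. So the run continues with conditional probability at least $\exp(-C\lambda^k)$.

It follows that, given the past up to its first meeting, a run is infinite with probability at least $q:=\exp(-C\lambda/(1-\lambda))$, and is finite with more than $r$ meetings with probability at most $C\lambda^r$. Hence, outside an event of probability $(1-q)^r+Cr\lambda^r$, one of the first $r$ runs is infinite and is preceded by at most $r^2$ meetings.

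Take $r=\lfloor\sqrt{p_0\ell/8}\rfloor$ and use \eqref{many}. Outside an event of probability $C\ell^{-\beta}$, at least $p_0\ell/8$ meetings in $[1,\ell]$ belong to the infinite run. In that case $|Z_\ell-Z'_\ell|\leq\lambda^{p_0\ell/8}$.
\end{proof}

We now express an orbit of length $n$ in terms of independent variables. Let $\xi_i=(U_i,Y_i)$, $0\leq i<n$, where the $U_i$ are uniform, the $Y_i$ have law $\mu$, and all are independent. For $j\leq i<n$ put
$$
X_{j,i}=\Phi_{U_j}\circ\cdots\circ\Phi_{U_i}(Y_i),
$$
and define, for $\ell\geq1$,
$$
X_j=X_{j,n-1},\qquad X_j^{(\ell)}=X_{j,\min(j+\ell,n)-1}.
$$
By Subsection \ref{back}, $X_0$ has law $\mu$ and $X_j=T^j(X_0)$ almost surely. The variable $X_j$ depends only on the $\xi_i$ with $i\geq j$. The variable $X_j^{(\ell)}$ depends only on the $\xi_i$ with $j\leq i<j+\ell$, and equals $X_j$ if $j+\ell\geq n$. If $j+\ell<n$, Lemma \ref{couple} applies with initial points $X_{j+\ell}$ and $Y_{j+\ell-1}$. In all cases,
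\begin{equation}\label{approx}
\Prob\big(|X_j-X_j^{(\ell)}|>e^{-\kappa\ell}\big)\leq C\ell^{-\beta}.
\end{equation}
The rest of the proof uses no other property of the map.

\subsection{End of the proof}

Let $F=K(X_0,\ldots,X_{n-1})$, which has the law of $K_T$, and write $\Omega=\Omega_K$.

{\em Reduction to finite sets.} Replace each $X_j^{(\ell)}$, $\ell\leq2^M$, including $X_j=X_j^{(2^M)}$, by its conditional expectation given the first $Q$ binary digits of all the $U_i$ and $Y_i$. By independence, the new variable depends only on the digits of the $\xi_i$ with $j\leq i<j+\ell$. It takes its values in $[0,1]$ and converges almost surely to the old one as $Q\to\infty$. For $Q$ large, \eqref{approx} holds for the new variables with $e^{-\kappa\ell}$ and $C$ doubled. As $K$ is bounded and continuous, \eqref{varineq} and \eqref{tail} pass to the limit. We may therefore assume that each $\xi_i$ takes finitely many values.

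{\em Choice of the distances.} Set
$$
\Delta_{j,0}=X_j^{(1)},\qquad\Delta_{j,m}=X_j^{(2^m)}-X_j^{(2^{m-1})}\quad(1\leq m\leq M),
$$
so that $X_j=\sum_m\Delta_{j,m}$. With $\eps_m=4\exp(-\kappa2^{m-1})$, the events $B_{j,m}=\{|\Delta_{j,m}|>\eps_m\}$ have probability at most $C2^{-m\beta}$. Since the $\om_j$ are non-decreasing and subadditive,
$$
d_m(x,y)=\sum_{j=0}^{n-1}\om_j\big(|\Delta_{j,m}(x)-\Delta_{j,m}(y)|\big)
$$
is a pseudo-distance on $E$, and $|F(x)-F(y)|\leq\sum_md_m(x,y)$. We apply Lemma \ref{multi}.

For $J\in\D_m$, let $J^*$ be the set of $j$ such that $[j,j+2^m[$ meets $J$. Only these $j$ contribute to $d_m(\xi,\xi^J)$, and each contributes at most
$$
2\om_j(\eps_m)+\om_j(1)\big(\mathbf 1_{B_{j,m}}(\xi)+\mathbf 1_{B_{j,m}}(\xi^J)\big).
$$
Hence $V_{m,J}\leq b_{m,J}+W_{m,J}$, where $W_{m,J}\geq0$ and, for $r\geq2$,
$$
b_{m,J}=2\sum_{j\in J^*}\om_j(\eps_m),\qquad
\|W_{m,J}\|_r\leq C\,2^{-m\beta/r}\sum_{j\in J^*}\om_j(1).
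$$
The set $J^*$ has at most $2^{m+1}$ elements, and each $j$ belongs to $J^*$ for at most two intervals $J\in\D_m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{squares}
\sum_{J\in\D_m}b_{m,J}^2\leq C\,2^m\,\Omega(\eps_m)^2,\qquad
\sum_{J\in\D_m}\|W_{m,J}\|_r^2\leq C\,2^{m(1-2\beta/r)}\,\Omega(1)^2 .
\end{equation}

Let $R'_{m,J}$ be $R_{m,J}$ truncated at the levels $\pm b_{m,J}$, and let $R''_{m,J}=R_{m,J}-R'_{m,J}$. Then $|R''_{m,J}|\leq W_{m,J}$. Lemma \ref{multi} gives
$$
F-\E F=\sum_{m=0}^MN'_m+\sum_{m=0}^MN''_m,
$$
where $N'_m=\sum_{J\in\D_m}\big(R'_{m,J}-\E(R'_{m,J}|\F_J^-)\big)$, and $N''_m$ is defined in the same way from $R''_{m,J}$.

{\em The Gaussian part.} By the Azuma--Hoeffding inequality and \eqref{squares}, we have $\E\exp(\theta N'_m)\leq\exp(\theta^2\sigma_m^2/2)$ for all real $\theta$, with $\sigma_m=C2^{m/2}\Omega(\eps_m)$. By H\"older's inequality, $\sum_mN'_m$ satisfies the same bound with $\sum_m\sigma_m$ in place of $\sigma_m$. We claim that
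\begin{equation}\label{dyadic}
\sum_{m=0}^M2^{m/2}\,\Omega(\eps_m)\leq C\,\Theta_n(\Omega).
\end{equation}
Fix $m_0\geq1$ with $\kappa2^{m_0-1}\geq2$. The terms with $m<m_0$ add up to at most $C\Omega(1)\leq C\Theta_n(\Omega)$. For $m_0\leq m\leq M$, let $s=2^{m-m_0}$. Then $s\leq n$ and $\eps_m\leq4e^{-2s}\leq e^{1-s}$. The terms of $\Theta_n(\Omega)$ with $s/2<k+1\leq s$ therefore add up to at least $\sqrt s\,\Omega(\eps_m)/2$. These ranges of $k$ are disjoint, and \eqref{dyadic} follows. Thus
\begin{equation}\label{gauss}
\Prob\Big(\Big|\sum_mN'_m\Big|>\frac t3\Big)\leq2\exp\Big(-\frac{c\,t^2}{\Theta_n(\Omega)^2}\Big),\qquad
\Big\|\sum_mN'_m\Big\|_2\leq C\,\Theta_n(\Omega).
\end{equation}

{\em The polynomial part.} By the inequalities of Burkholder and Minkowski, martingale differences $D_i$ satisfy $\|\sum_iD_i\|_r^2\leq C(r)\sum_i\|D_i\|_r^2$ for $r\geq2$. With \eqref{squares}, this gives
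\begin{equation}\label{poly}
\|N''_m\|_r\leq C(r)\,2^{m(1/2-\beta/r)}\,\Omega(1).
\end{equation}
For $r=2$ these bounds are summable in $m$, because $\beta>1$. Together with \eqref{gauss}, this proves \eqref{varineq}.

For \eqref{tail} we may assume that $s:=t/\Omega(1)\geq1$. We use the standard interpolation device of cutting the sum at a level depending on $s$. Applying \eqref{poly} with $r=4\beta$ and with $r=2$, we get
$$
\Big\|\sum_{2^m\leq s^2}N''_m\Big\|_{4\beta}\leq C\,s^{1/2}\,\Omega(1),\qquad
\Big\|\sum_{2^m>s^2}N''_m\Big\|_2\leq C\,s^{1-\beta}\,\Omega(1).
$$
By Markov's inequality, each of these two sums exceeds $t/3$ in absolute value with probability at most $Cs^{-2\beta}$. With \eqref{gauss}, this proves \eqref{tail}. \qed

\section{Proof of the lower bounds}\label{prooflow}

A function which resolves the point $x$ at precision $e^{-C\ell}$ can read the next $\ell$ iterates of $x$. We use this to build, for each $\ell$, a bounded function whose Birkhoff sums are strongly correlated with one fixed martingale. As the martingale is the same for all $\ell$, the contributions of the different scales add up.

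\subsection{Observables with a single scale}

Let $b\not\equiv0$ be a Lipschitz function with compact support in $]1/2,1[$, and define $f$ on $[0,1]$ by
$$
f(g_0(y))=p(y)\,b(y),\qquad f(g_1(y))=-(1-p(y))\,b(y).
$$
By Lemma \ref{kernel}, $f$ is Lipschitz and not identically zero. It vanishes near $0$, $1/2$ and $1$. We normalize $b$ so that $\|f\|_2=1$. Since $(1-p)\,f\circ g_0+p\,f\circ g_1=0$, we have
\begin{equation}\label{orth}
\int f\cdot u\circ T\,d\mu=0\qquad\text{for all }u\in L^1(\mu).
\end{equation}
So the $f\circ T^j$ are bounded reverse martingale differences. In particular, $\|S_Nf\|_2=\sqrt N$ and $\|S_Nf\|_4\leq C\sqrt N$.

Let $\chi(s)=\max(-1/2,\min(s,1/2))$ and
$$
v_\ell=\chi\big(S_\ell f/\sqrt\ell\,\big).
$$
The map $T$ induces a Lipschitz map of the circle $\R/\mathbb Z$, with constant $\Lambda=\sup T'$, and $f$ is Lipschitz on the circle. Hence $\lip(f\circ T^j)\leq C\Lambda^j$, and there is a constant $B>0$ such that
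\begin{equation}\label{modv}
|v_\ell(x)-v_\ell(y)|\leq\min\big(1,e^{B\ell}|x-y|\big)\qquad(\ell\geq1).
\end{equation}

\begin{lemma}\label{resonance}
There is an integer $\ell_0$ such that, if $\ell\geq\ell_0$ and $n\geq\ell_0\ell$, then
$$
\int S_nv_\ell\cdot S_nf\,d\mu\geq c\,n\sqrt\ell .
$$
\end{lemma}

\begin{proof}
By \eqref{orth}, $v_\ell\circ T^i$ is orthogonal to $f\circ T^j$ for $j<i$. Therefore
\begin{equation}\label{sumN}
\int S_nv_\ell\cdot S_nf\,d\mu=\sum_{N=1}^n\int v_\ell\,S_Nf\,d\mu .
\end{equation}
The terms with $N<\ell$ are at least $-\sqrt\ell$. The variable $G=S_\ell f/\sqrt\ell$ has second moment $1$ and bounded fourth moment, so $\mu(|G|\geq1/2)\geq c$ by the Paley--Zygmund inequality. As $G\chi(G)\geq0$, the term $N=\ell$ is at least $c_1\sqrt\ell$ for some $c_1>0$.

Now let $\ell<N\leq n$, and realize the orbit as in Subsection \ref{coupling}. Fix $\gamma$ with $1/2<\gamma<\min(1,\beta/2)$. By \eqref{approx}, $\|X_j-X_j^{(k)}\|_2\leq Ck^{-\gamma}$. Write $S_Nf-S_\ell f=\sum_sP_s$, where $s=1,2,4,\ldots$ and $P_s$ is the sum of the $f(X_i)$ with $\ell+s-1\leq i<\min(N,\ell+2s-1)$. The variable $P_s$ is centered, satisfies $\|P_s\|_2\leq\sqrt s$, and depends only on the $\xi_i$ with $i\geq\ell+s-1$. It is thus independent of
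$$
\tilde v=\chi\Big(\ell^{-1/2}\sum_{j=0}^{\ell-1}f\big(X_j^{(\ell+s-1-j)}\big)\Big).
$$
Consequently,
$$
\big|\E(v_\ell(X_0)P_s)\big|\leq\sqrt s\,\|v_\ell(X_0)-\tilde v\|_2
\leq C\sqrt{\frac s\ell}\ \sum_{k=s}^{s+\ell-1}k^{-\gamma}
\leq\frac{C\sqrt{s\ell}}{\max(s,\ell)^{\gamma}} .
$$
Since $\gamma>1/2$, the sum of these bounds over $s=1,2,4,\ldots$ is at most $C\ell^{1-\gamma}=o(\sqrt\ell)$. For $\ell$ large, every term of \eqref{sumN} with $N\geq\ell$ is therefore at least $c_1\sqrt\ell/2$. The whole sum is at least $\big(c_1(n-\ell)/2-\ell\big)\sqrt\ell$, and the lemma follows for $\ell_0$ large enough.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{endlow}

Fix $n$. For $0<\eps\leq1$, let
$$
\ell(\eps)=\big\lfloor\min\big(n/\ell_0,\ B^{-1}\log(1/\eps)\big)\big\rfloor .
$$
Set $u_\eps=v_{\ell(\eps)}$ if $\ell(\eps)\geq\ell_0$, and $u_\eps=f/\lip(f)$ otherwise. In both cases $u_\eps$ has modulus $m_\eps$, and
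\begin{equation}\label{each}
\int S_nu_\eps\cdot S_nf\,d\mu\geq c\,n\sqrt{\min(n,\log(e/\eps))}\geq c\,n\,\Theta_n(m_\eps).
\end{equation}
In the first case this follows from \eqref{modv}, Lemma \ref{resonance} and \eqref{elem}. In the second case the integral equals $n/\lip(f)$, and the minimum is bounded by a constant.

A concave modulus is a mixture of the $m_\eps$:
$$
\om(t)=\int_{]0,1]}m_\eps(t)\,d\pi(\eps)\qquad(0\leq t\leq1).
$$
Here $\pi$ is the positive measure $-\eps\,\om''(d\eps)$ on $]0,1[$, plus an atom of mass $\om'(1^-)$ at $1$. Its total mass is $\om(1)$. The function $v=\int u_\eps\,d\pi(\eps)$, which is a finite linear combination of $f$ and the $v_\ell$, has modulus $\om$. As $\Theta_n$ is linear, integrating \eqref{each} gives
$$
\int S_nv\cdot S_nf\,d\mu\geq c\,n\,\Theta_n(\om).
$$
The variable $S_nf$ is centered, with variance $n$. The Cauchy--Schwarz inequality yields $\var S_nv\geq c\,n\,\Theta_n(\om)^2$. The matching upper bound is \eqref{varineq}, since $\om_j\leq\om$ for all $j$ implies $\Omega_K\leq\sqrt n\,\om$. \qed

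\medskip

To justify Remark \ref{order}, take $n\geq2$ and
$$
K(z)=\sum_{k=1}^nk^{-1}f(T^{k-1}z_{n-k}).
$$
Then $K_T=\big(\sum_{k\leq n}k^{-1}\big)f\circ T^{n-1}$ has variance at least $(\log n)^2$. On the other hand, $\om_{n-k}(t)\leq Ck^{-1}\min(1,\Lambda^kt)$, so \eqref{elem} gives $\sum_j\Theta_n(\om_j)^2\leq C\log n$.

\subsection{Proof of Theorem \ref{mismatch}(b)}\label{proofmis}

Let
$$
\ell=\Big\lfloor\min\Big(\frac n{\ell_0},\ \frac{\log(1/\eps)}{2\log\Lambda}\Big)\Big\rfloor,\qquad W=S_nv_\ell .
$$
We take $n_0$ large and $\eps_0$ small, so that $\ell\geq\ell_0$ and $\sqrt\eps\leq1/(2\Lambda)$.

We first show that, if $|T^jx-T^jy|>\eps$ for exactly $q$ indices $0\leq j<n$, then
\begin{equation}\label{count}
|W(x)-W(y)|\leq C(q+1).
\end{equation}
Let $\delta_i$ be the distance between $T^ix$ and $T^iy$ on the circle. If $\delta_i\leq1/(2\Lambda)$, then $\delta_{i+1}-\delta_i$ is the integral of $T'-1$ over the short arc joining these points. As $f$ vanishes near the indifferent fixed point, $|f'|\leq C(T'-1)$ almost everywhere. So in this case
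$$
|f(T^ix)-f(T^iy)|\leq C(\delta_{i+1}-\delta_i).
$$
Suppose that $j$ is not a mismatch. Then $\delta_i\leq\eps\Lambda^\ell\leq\sqrt\eps$ for $j\leq i\leq j+\ell$, and hence
$$
|v_\ell(T^jx)-v_\ell(T^jy)|\leq C\ell^{-1/2}(\delta_{j+\ell}-\delta_j).
$$
Over an interval $[j_1,j_2]$ containing no mismatch, the right side telescopes, and its sum is at most
$$
C\ell^{-1/2}\sum_{i=j_2+1}^{j_2+\ell}\delta_i\leq C\sqrt{\ell\eps}\leq C .
$$
The indices which are not mismatches form at most $q+1$ such intervals, and each mismatch contributes at most $1$ to $|W(x)-W(y)|$. This proves \eqref{count}.

Let $w_0$ be a median of $W$, and fix $r$ with $2<r<2\beta$. Lemma \ref{resonance} and the Cauchy--Schwarz inequality give
$$
\|W-w_0\|_2\geq\sqrt{\var W}\geq c\sqrt{n\ell}.
$$
Integrating \eqref{tail}, and using \eqref{modv} and \eqref{elem}, we get $\|W-\int W d\mu\|_r\leq C\sqrt{n\ell}$. As $|w_0-\int Wd\mu|\leq\sqrt{2\var W}$, also $\|W-w_0\|_r\leq C\sqrt{n\ell}$. By the Paley--Zygmund inequality,
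$$
\mu\big(|W-w_0|\geq c\sqrt{n\ell}\big)\geq c .
$$
Changing the sign of $W$ if necessary, we may assume that the set $A'=\{W\geq w_0+c\sqrt{n\ell}\}$ has measure at least $c/2$. Let $A=\{W\leq w_0\}$, so that $\mu(A)\geq1/2$. For $x\in A'$ and $y\in A$, \eqref{count} gives $q+1\geq c\sqrt{n\ell}$. If $n_0$ is large enough, it follows that $\mathcal Z_{A,\eps}\geq c\sqrt{\ell/n}$ on $A'$. Since $\ell\geq c\min(n,\log(1/\eps))$, the proof is complete. \qed

\section*{Appendix}

We prove Lemma \ref{kernel}. The function $\rho=g_1'\cdot h\circ g_1$ is positive and Lipschitz on $[0,1]$. Invariance of $\mu$ reads $h=\rho+g_0'\cdot h\circ g_0$. After $k$ iterations of this identity, the remainder $(g_0^k)'\cdot h\circ g_0^k$ has integral $\mu([0,g_0^k(1)])$, which tends to $0$. Hence
$$
h=\sum_{i\geq0}\rho_i\quad\text{almost everywhere},\qquad\text{where }\rho_i=(g_0^i)'\cdot\rho\circ g_0^i .
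$$
By \eqref{dist}, the functions $\log\rho_i$ are Lipschitz on $[1/2,1]$, uniformly in $i$. The series therefore converges uniformly on $[1/2,1]$, where it coincides with the Lipschitz version of $h$. We take it as the definition of $h$ on $]0,1]$. For $y\in[1/2,1]$, the chain rule gives
$$
p(g_0^k(y))=\frac{\rho(g_0^k(y))}{h(g_0^k(y))}=\frac{\rho_k(y)}{\sum_{i\geq k}\rho_i(y)} .
$$
The logarithms of the numerator and of the denominator are Lipschitz in $y$, uniformly in $k$. This is the second assertion of the lemma. The first one follows, because $[\eta,1]$ is covered by finitely many of the intervals $g_0^k([1/2,1])$. \qed

\begin{thebibliography}{99}

\bibitem{bgr} A.~D. Barbour, R.~M. Gerrard, G. Reinert, Iterates of expanding maps, {\em Probab. Theory Related Fields} 116 (2000).

\bibitem{bfg} X. Bressaud, R. Fern\'andez, A. Galves, Decay of correlations for non H\"olderian dynamics. A coupling approach, {\em Electron. J. Probab.} 4 (1999).

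\bibitem{ccrv} J.-R. Chazottes, P. Collet, F. Redig, E. Verbitskiy, A concentration inequality for interval maps with an indifferent fixed point, {\em Ergodic Theory Dynam. Systems} 29 (2009); arXiv:0801.3567.

\bibitem{ccs} J.-R. Chazottes, P. Collet, B. Schmitt, Devroye inequality for a class of non-uniformly hyperbolic dynamical systems, {\em Nonlinearity} 18 (2005); arXiv:math/0412166.

\bibitem{cg} J.-R. Chazottes, S. Gou\"ezel, Optimal concentration inequalities for dynamical systems, {\em Comm. Math. Phys.} 316 (2012); arXiv:1111.0849.

\bibitem{cmu} J.-R. Chazottes, J. Moles, E. Ugalde, Gaussian concentration bound for potentials satisfying Walters condition with subexponential continuity rates, {\em Nonlinearity} 33 (2020); arXiv:1902.07146.

\bibitem{cms} P. Collet, S. Mart\'inez, B. Schmitt, Exponential inequalities for dynamical measures of expanding maps of the interval, {\em Probab. Theory Related Fields} 123 (2002).

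\bibitem{cdkm} C. Cuny, J. Dedecker, A. Korepanov, F. Merlev\`ede, Rates in almost sure invariance principle for slowly mixing dynamical systems, {\em Ergodic Theory Dynam. Systems} 40 (2020).

\bibitem{dmpu} J. Dedecker, F. Merlev\`ede, M. Peligrad, S. Utev, Moderate deviations for stationary sequences of bounded random variables, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 45 (2009).

\bibitem{devroye} L. Devroye, Exponential inequalities in nonparametric estimation, in {\em Nonparametric Functional Estimation and Related Topics}, Kluwer, 1991.

\bibitem{gm} S. Gou\"ezel, I. Melbourne, Moment bounds and concentration inequalities for slowly mixing dynamical systems, {\em Electron. J. Probab.} 19 (2014); arXiv:1404.0645.

\bibitem{hu} H. Hu, Decay of correlations for piecewise smooth maps with indifferent fixed points, {\em Ergodic Theory Dynam. Systems} 24 (2004).

\bibitem{lsv} C. Liverani, B. Saussol, S. Vaienti, A probabilistic approach to intermittency, {\em Ergodic Theory Dynam. Systems} 19 (1999).

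\bibitem{mw} M. Maxwell, M. Woodroofe, Central limit theorems for additive functionals of Markov chains, {\em Ann. Probab.} 28 (2000).

\bibitem{melbourne} I. Melbourne, Large and moderate deviations for slowly mixing dynamical systems, {\em Proc. Amer. Math. Soc.} 137 (2009).

\bibitem{paulin} D. Paulin, Concentration inequalities for Markov chains by Marton couplings and spectral methods, {\em Electron. J. Probab.} 20 (2015).

\bibitem{pu} M. Peligrad, S. Utev, A new maximal inequality and invariance principle for stationary sequences, {\em Ann. Probab.} 33 (2005).

\bibitem{puw} M. Peligrad, S. Utev, W.~B. Wu, A maximal $L_p$-inequality for stationary sequences and its applications, {\em Proc. Amer. Math. Soc.} 135 (2007).

\bibitem{young} L.-S. Young, Recurrence times and rates of mixing, {\em Israel J. Math.} 110 (1999).

\end{thebibliography}

\end{document}
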